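\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Constrained Cuts and Meet-in-the-Middle\\ on Distributive Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-cuts of a network that satisfy a regular predicate form a distributive lattice. Streit and Garg search this lattice under a further, hard constraint by testing each of its $R$ elements. We show that meet-in-the-middle works on every finite distributive lattice given by its poset of irreducibles. The lattice can be partitioned deterministically into products of two lists, with running time and total list length $O^*(R^{6/7})$. If the poset has width $o(\log R)$, the bound is $O^*(R^{1/2+o(1)})$. For such decompositions the exponent $1/2$ is optimal, and the width condition cannot be relaxed to $\delta\log R$ for any fixed $\delta>0$. Within the same time bounds, we optimize a linear objective over the lattice subject to a fixed number of linear constraints with coefficients in binary. This covers budgeted min-cuts, precedence-constrained knapsack, and sum predicates on distributed computations. We also optimize quadratic objectives with coefficients in unary in time $O^*(R^{0.984})$. The proofs rest on two inequalities showing that few elements of a distributive lattice have few elements below them.
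\end{abstract}

\section{Introduction}

A flow network can have exponentially many minimum $(s,t)$-cuts (\emph{min-cuts}), and an application may need one that is balanced, fits a budget, or meets a list of logical requirements. The min-cuts form a distributive lattice \cite{pq}. Streit and Garg \cite{sg} use this structure to handle lattice-linear constraints efficiently, and they show that general constraints make the problem NP-hard. For a general constraint they propose \emph{slicing}: restrict to the sublattice selected by a regular predicate, and then test all of its $R$ elements. Slicing shrinks the search space, but the search inside the slice is still exhaustive.

Can the slice be searched in time polynomially smaller than its size? This is impossible for a constraint that can only be evaluated as a black box. For explicit constraints it is often possible when the lattice is a Boolean cube, by \emph{meet-in-the-middle} \cite{hs,williams}. One writes the cube as a product of two lists of length about $\sqrt R$ and works on the lists. In a general lattice both parts of this step fail. The two halves of a cut constrain each other, and each half may take far more than $\sqrt R$ values.

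We show that the method can nevertheless be recovered on every distributive lattice. Call a product of two lists that lies inside the lattice a \emph{rectangle}. Our main result, Theorem~\ref{thm:main}, partitions the lattice into rectangles in time $O^*(R^{6/7})$, which also bounds the total length of the lists. If the poset of irreducibles has width $w=o(\log R)$, the bound is $O^*(R^{1/2+o(1)})$, as though the lattice were a single balanced product. One always has $w\le\log R$. Theorem~\ref{thm:lower} shows that $o(\log R)$ is exactly the range of widths in which rectangles are guaranteed to reach the exponent $1/2$.

Consequently, a truly subquadratic algorithm for testing a constraint on two lists gives a truly sublinear algorithm for testing it on a slice. Table~\ref{tab:results} lists the applications. They depend only on the poset, so they also apply to stable matchings and to the global states of a distributed computation.

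The main tool is a pair of inequalities. If $i(X)$ is the number of lattice elements below or equal to $X$, then
\[
\sum_X i(X)^{-3/2}\le\sqrt R,\qquad \sum_X i(X)^{-\sigma}\le\zeta(\sigma)^w
\]
for all $\sigma>1$, where $\zeta$ is the Riemann zeta function. We fix the vertices of a cut in order until few completions remain. There are few ways to reach that point, since one step earlier many completions were left. The inequalities show that there are also few ways to finish.

\begin{table*}[t]
\centering
\caption{Deterministic running times on a lattice with $R$ elements, given by a poset of width $w$. Factors polynomial in the input length are omitted. Enumerating the slice \cite{sg} takes $R$ steps.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Task} & \textbf{Any width} & $w=o(\log R)$ & \textbf{Assumptions}\\
\hline\hline
Partition into rectangles (Thm.~\ref{thm:main}) & $R^{6/7}$ & $R^{1/2+o(1)}$ & None\\
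\hline
Linear objective and constraints (Thm.~\ref{thm:budget}) & $R^{6/7}$ & $R^{1/2+o(1)}$ & Fixed number of constraints, binary coefficients\\
\hline
Detecting a predicate (Thm.~\ref{thm:transfer}) & $R^{1-\gamma/7}$ & $R^{1-\gamma/2+o(1)}$ & Two lists of length $T$ can be tested in time $T^{2-\gamma}$\\
\hline
Quadratic objective (Thm.~\ref{thm:quad}) & $R^{0.984}$ & $R^{0.794+o(1)}$ & Unary coefficients\\
\hline
\end{tabular}
\end{table*}

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the model. The results then appear as follows.
\begin{itemize}
\item Section~\ref{sec:ineq} proves the two inequalities.
\item Section~\ref{sec:split} constructs the partition and proves the lower bound.
\item Section~\ref{sec:apps} derives the algorithms for constrained min-cuts and other lattices.
\end{itemize}

\section{Related Work}\label{sec:related}

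The closest work is \cite{sg}, which builds on lattice-linear predicate detection \cite{garg20} and on slicing \cite{gm}. Listing min-cuts, or the ideals of a poset, is well understood \cite{ps,steiner}. Brenner and Fink recently achieved constant amortized time per ideal (see the account in \cite{chmv}), so a further polynomial improvement in $R$ must avoid listing. Wild \cite{wild} compresses lattices of ideals using wildcards. Min-cuts can be counted in fixed-parameter time in the size of the cut \cite{bmrt}, but that result does not address constraints with large coefficients.

Optimizing over ideals under one budget is the strongly NP-hard precedence-constrained knapsack problem \cite{jn}. Exact algorithms for hard problems on posets are usually measured in the number of poset elements \cite{cppw} or in treewidth \cite{gsz}. Both parameters can be far larger than $\log R$. We know of no earlier $O^*(R^{1-\varepsilon})$ algorithm for this knapsack problem on arbitrary posets.

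On the cube, meet-in-the-middle is due to Horowitz and Sahni \cite{hs}. Williams \cite{williams} used three lists for quadratic objectives, and Impagliazzo et al.\ \cite{ilps} used dominance for linear constraints. Our applications use these ideas inside each rectangle. Subset Sum on the cube has recently been solved slightly below the square-root bound \cite{ly}, and we do not improve that special case.

We borrow several other tools. The states of Section~\ref{sec:states} are the nodes of an ordered binary decision diagram \cite{bryant}. Lemma~\ref{lem:dom} is multidimensional divide-and-conquer \cite{bentley,monier}. The proof of Theorem~\ref{thm:zeta} is a down-compression of the kind used in extremal set theory. Theorem~\ref{thm:lower} adapts an expander argument from knowledge compilation \cite{bcms}. To our knowledge, the two inequalities and the resulting decomposition are new.

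\section{Preliminaries}\label{sec:prelim}

We write $[j]=\{1,\dots,j\}$ and $(j,j']=\{j+1,\dots,j'\}$. Logarithms are binary. The notation $O^*$ hides a polynomial in the input length. All algorithms are deterministic, and all time bounds are sequential.

\subsection{Slices and Ideals}

Identify an $(s,t)$-cut with its source side $S$. A predicate $B_{\rm reg}$ is \emph{regular} if the cuts satisfying it are closed under union and intersection. Its \emph{slice} is the set of min-cuts satisfying it. As in \cite{sg}, we assume \emph{efficient advancement}: given a cut violating $B_{\rm reg}$, one can find in polynomial time a vertex outside the cut that belongs to every satisfying cut containing it.

Under this assumption the following can be done in polynomial time \cite{garg20,sg}. One tests whether the slice is empty, finds its least cut $S_0$, and finds for each vertex $v$ the least cut $S_v$ of the slice containing $v$, if there is one. Let $P$ be the poset of the distinct sets $S_v\ne S_0$, ordered by inclusion. An \emph{ideal} is a downward closed subset. By Birkhoff's theorem \cite{birkhoff},
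\[
X\mapsto S_0\cup\{v: S_v\in X\}
\]
is a bijection from the ideals of $P$ to the slice. Thus each indicator $[v\in S]$ is either constant or equal to $[p\in X]$ for some $p\in P$.

Every finite poset $(P,\preceq)$ arises in this way, even with $B_{\rm reg}$ always true. Use unit capacity edges $s\to p\to t$ for all $p\in P$, and $q\to p$ whenever $p\prec q$. A cut pays $|P|$ on the edges of the first kind, and pays nothing more exactly when it is an ideal.

From now on we work with a nonempty poset $P=[n]$, numbered so that $p\prec q$ implies $p<q$. For $Q\subseteq P$, let $\cI(Q)$ be the set of ideals of the induced subposet, and let $i(Q)=|\cI(Q)|$. Ideals correspond to antichains, so $i$ is monotone and
\begin{equation}\label{eq:submult}
i(Q\cup Q')\le i(Q)\,i(Q').
\end{equation}
Put $R=i(P)$. The \emph{width} $w$ is the largest size of an antichain, so $2^w\le R$. By Dilworth's theorem $P$ can be partitioned into $w$ chains, and bipartite matching finds them in polynomial time.

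Let $\ell=\lceil\log R\rceil+1$. For $d\ge1$ define
\[
\Lambda(d)=(3+3\ell/d)^d\ \ge\ \binom{\ell+d}{d}.
\]
This function is increasing in $d$. It is polylogarithmic in $R$ for fixed $d$. If $d\le\delta\ell$, then $\Lambda(d)\le(4R)^{\delta\log(3+3/\delta)}$. In particular, $\Lambda(d)=R^{o(1)}$ when $d=o(\log R)$.

\subsection{Rectangles and Dominance}

\begin{definition}
A \emph{rectangle} $(U,\cA,\cC)$ consists of a set $U\subseteq P$ and nonempty families $\cA\subseteq2^U$ and $\cC\subseteq2^{P\setminus U}$ such that $A\cup C$ is an ideal of $P$ for all $A\in\cA$ and $C\in\cC$. It \emph{contains} these $|\cA||\cC|$ ideals, and its \emph{weight} is $|\cA|+|\cC|$. The weight of a family of rectangles is the sum of their weights.
\end{definition}

\begin{lemma}[\cite{bentley,monier}]\label{lem:dom}
Let $\cA$ and $\cC$ be lists with at most $2^\ell$ items in total, each labeled by a vector in $\mathbb Z^d$. Consider the pairs $(A,C)\in\cA\times\cC$ in which the label of $C$ is coordinatewise at most that of $A$. They can be partitioned into products $\cA'\times\cC'$ so that each item occurs in at most $\binom{\ell+d}{d}$ products. This takes time $O^*\big((|\cA|+|\cC|)\binom{\ell+d}{d}\big)$.
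\end{lemma}
\begin{proof}
If a list is empty, output nothing. If $d=0$, output $\cA\times\cC$. Otherwise sort all items by the last coordinate, putting those of $\cC$ first among ties, and halve the sorted list. Recurse on each half with parameters $(\ell-1,d)$. Every remaining valid pair has $C$ in the first half and $A$ in the second. Recurse on these items with the last coordinate dropped, using parameters $(\ell,d-1)$.

An item enters one call of the first kind and at most one of the second. By Pascal's rule it reaches at most $\binom{\ell+d}{d}$ terminal calls. The recursion has depth at most $\ell+d$, which gives the time bound.
\end{proof}

\section{Small Ideals are Rare}\label{sec:ineq}

For an ideal $X$, the number $i(X)$ counts the lattice elements below or equal to $X$. We bound the number of ideals for which it is small. The first bound does not involve the width.

\begin{theorem}\label{thm:sqrt}
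Every finite poset $P$ satisfies
\[
\sum_{X\in\cI(P)}i(X)^{-3/2}\le i(P)^{1/2}.
\]
\end{theorem}
\begin{proof}
Square the left side and group the ordered pairs $(X,Y)$ by their union $Z$, which is an ideal. It suffices to show that each $Z$ contributes at most $1$. By \eqref{eq:submult} and the inequality of arithmetic and geometric means,
\[
\big(i(X)i(Y)\big)^{-3/2}\le\frac1{2\,i(Z)}\left(\frac1{i(X)}+\frac1{i(Y)}\right).
\]
By symmetry, the contribution of $Z$ is at most
\[
\frac1{i(Z)}\sum_{X\cup Y=Z}\frac1{i(X)}.
\]
There are $i(Z)$ choices for $X$. Given $X$, the set $Y=(Z\setminus X)\cup(X\cap Y)$ is determined by $X\cap Y\in\cI(X)$, so there are at most $i(X)$ choices for $Y$. The last sum is therefore at most $i(Z)$.
\end{proof}

The second bound says that, at a given width, independent long chains are the extreme case. For $w$ such chains the sum below tends to $\zeta(\sigma)^w$, where $\zeta(\sigma)=\sum_{k\ge1}k^{-\sigma}$.

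\begin{theorem}\label{thm:zeta}
For every finite poset $P$ of width at most $w$ and every real $\sigma>1$,
\[
\sum_{X\in\cI(P)}i(X)^{-\sigma}\le\zeta(\sigma)^w.
\]
\end{theorem}
\begin{proof}
Partition $P$ into $w$ chains, and record how many elements of each chain an ideal contains. This identifies $\cI(P)$ with a \emph{sublattice} of $\mathbb Z^w$, meaning a set closed under the coordinatewise minimum $\sqcap$ and maximum $\sqcup$. For a finite sublattice $L$, let $i_L(x)=|\{x'\in L:x'\le x\}|$. We prove
\[
\sum_{x\in L}i_L(x)^{-\sigma}\le\zeta(\sigma)^w
\]
by induction on $w$. The case $w=0$ is immediate.

For $w\ge1$, write points as $(y,a)$ with $y\in\mathbb Z^{w-1}$. Relabel the last coordinate, preserving order, so that the values it takes on $L$ are consecutive integers. For $y$ in the projection of $L$, let $l(y)$ and $u(y)$ be the least and greatest $a$ with $(y,a)\in L$.

Every integer $b$ between $l(y)$ and $u(y)$ has $(y,b)\in L$. Indeed, $L$ contains some point $(z,b)$, and
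\[
(y,b)=\big((y,l(y))\sqcup(z,b)\big)\sqcap(y,u(y)).
\]
Taking meets and joins of the points $(y,l(y))$ and $(z,l(z))$, and of the points $(y,u(y))$ and $(z,u(z))$, shows that $l$ and $u$ are nondecreasing and that
\begin{align*}
u(y\sqcap z)&\ge\min\{u(y),u(z)\},\\
l(y\sqcup z)&\le\max\{l(y),l(z)\}.
\end{align*}

For $k\ge1$, let $L_k=\{y:u(y)-l(y)+1\ge k\}$. We claim that $L_k$ is a sublattice. Take $y,z\in L_k$. If, say, $u(y)\le u(z)$, then $u(y\sqcap z)\ge u(y)$ and $l(y\sqcap z)\le l(y)$, so $y\sqcap z\in L_k$. If, say, $l(y)\ge l(z)$, then $l(y\sqcup z)\le l(y)$ and $u(y\sqcup z)\ge u(y)$, so $y\sqcup z\in L_k$.

Each $x\in L$ is uniquely of the form $(y,l(y)+k-1)$ with $k\ge1$ and $y\in L_k$. Consider the points $(z,l(z)+r-1)$ with $z\in L_k$, $z\le y$ and $1\le r\le k$. They are distinct, they belong to $L$, and they lie below $x$ because $l(z)\le l(y)$. Hence $i_L(x)\ge k\,i_{L_k}(y)$. By induction,
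\[
\sum_{x\in L}i_L(x)^{-\sigma}\le\sum_{k\ge1}k^{-\sigma}\sum_{y\in L_k}i_{L_k}(y)^{-\sigma}\le\zeta(\sigma)^w.\qedhere
\]
\end{proof}

Let $N(K)$ be the maximum, over all $Q\subseteq P$, of the number of ideals $C\in\cI(Q)$ with $i(C)\le K$.

\begin{corollary}\label{cor:rare}
For $1\le K\le R$,
\[
N(K)\le\min\big\{K^{3/2}R^{1/2},\ \Lambda(w)K\big\}.
\]
\end{corollary}
\begin{proof}
A subposet $Q$ has at most $R$ ideals and width at most $w$. The first bound follows from Theorem~\ref{thm:sqrt}. For the second, apply Theorem~\ref{thm:zeta} with $\sigma=1+w/\ell$. Then $K^\sigma\le2^wK$, and $\zeta(\sigma)\le1+1/(\sigma-1)=1+\ell/w$.
\end{proof}

\section{Splitting the Lattice}\label{sec:split}

\subsection{Prefixes and States}\label{sec:states}

A \emph{$j$-prefix} is an ideal $A$ of $P$ contained in $[j]$. Its \emph{state} is the set of later elements that it leaves available,
\[
Q_j(A)=\{q>j:\ p\in A\text{ for all }p\in[j]\text{ with }p\prec q\}.
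\]
This is an ideal of the subposet $(j,n]$, and we call it a state of \emph{level} $j$. For $C\subseteq(j,n]$, the set $A\cup C$ is an ideal of $P$ if and only if $C\in\cI(Q_j(A))$. So $A$ has exactly $i(Q_j(A))$ completions, and
\begin{equation}\label{eq:mass}
\sum_{j\text{-prefixes }A}i(Q_j(A))=R.
\end{equation}

\begin{lemma}\label{lem:states}
All states $Q$, and their values $i(Q)$, can be computed in time $O^*\big(\min_{1\le K\le R}(R/K+N(K))\big)$.
\end{lemma}
\begin{proof}
The only state of level $0$ is $P$. Let $Q$ be a state of level $j$, and let $p=j+1$. Omitting $p$ leads to the state $Q\setminus\{q:q\succeq p\}$. Including $p$ is allowed when $p\in Q$, and leads to $Q\setminus\{p\}$. Generate the levels in order and remove duplicates by sorting. Then compute $i$ backwards: it is $1$ at level $n$, and otherwise it is the sum over the allowed choices.

This takes polynomial time per state. For any $K$, a level has at most $R/K$ states with $i(Q)>K$ by \eqref{eq:mass}, and at most $N(K)$ other states.
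\end{proof}

Fix $1\le K<R$. For $j\ge1$, call a $j$-prefix $A$ \emph{$K$-critical} if
\[
i(Q_j(A))\le K<i\big(Q_{j-1}(A\cap[j-1])\big).
\]

\begin{lemma}\label{lem:critical}
For each ideal $X$ there is exactly one $j$ such that $X\cap[j]$ is a $K$-critical $j$-prefix. Each $j$ has at most $2R/K$ such prefixes. Once the values $i(Q)$ of the states are known, all these prefixes can be listed in time $O^*(R/K)$.
\end{lemma}
\begin{proof}
The number of completions of $X\cap[j]$ is nonincreasing in $j$. It equals $R$ at $j=0$ and $1$ at $j=n$, which proves the first claim. By \eqref{eq:mass}, at most $R/K$ prefixes of each level have more than $K$ completions. Each has at most two extensions to the next level. To list the critical prefixes, branch from the empty prefix and stop as soon as at most $K$ completions remain.
\end{proof}

\subsection{The Partition}

Throughout the rest of the paper, put
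\[
M=\min\big\{R^{6/7},\ \Lambda(w)^2R^{1/2}\big\}.
\]
Algorithm~\ref{alg:split} cuts every ideal at its critical prefix. For the first bound it groups the prefixes by state. For the second it also lets different states share their completions.

\begin{algorithm}[t]
\caption{Partitioning a Slice into Rectangles}\label{alg:split}
\DontPrintSemicolon
\SetKwInOut{KwInput}{input}
\SetKwInOut{KwOutput}{output}
\KwInput{A poset $P$ on $[n]$, numbered along a linear extension.}
\KwOutput{Rectangles that partition $\cI(P)$.}
Compute all states, their values $i(Q)$, and $w$\;
\lIf{$M=R^{6/7}$}{$K\gets R^{1/7}$}
\lElse{$K\gets R^{1/2}$}
\ForEach{$j\in[n]$}{
  $\cA_j\gets$ the $K$-critical $j$-prefixes\;
  $\mathcal Q_j\gets\{Q_j(A):A\in\cA_j\}$\;
  \eIf{$M=R^{6/7}$}{
    \ForEach{$Q\in\mathcal Q_j$}{
      $\cA_{j,Q}\gets\{A\in\cA_j:Q_j(A)=Q\}$\;
      \textbf{output} $([j],\cA_{j,Q},\cI(Q))$\;
    }
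  }{
    $\cC_j\gets\bigcup_{Q\in\mathcal Q_j}\cI(Q)$\;
    Split the pairs $(A,C)\in\cA_j\times\cC_j$ with $C\subseteq Q_j(A)$ by Lemma~\ref{lem:dom}\;
    \textbf{output} $([j],\cA',\cC')$ for each product $\cA'\times\cC'$\;
  }
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Given any poset $P$ with $n\ge1$ elements, $R$ ideals and width $w$, Algorithm~\ref{alg:split} partitions $\cI(P)$ into rectangles of total weight at most $3nM$, in time $O^*(M)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:critical}, the ideals of $P$ correspond bijectively to the triples $(j,A,C)$ with $A\in\cA_j$ and $C\in\cI(Q_j(A))$. Both branches partition exactly these triples. For either choice of $K$, Corollary~\ref{cor:rare} gives $R/K+N(K)=O(M)$. So the states and the critical prefixes are found in time $O^*(M)$.

Suppose that $M=R^{6/7}$, so $K=R^{1/7}$. The set $\mathcal Q_j$ has at most $N(K)$ members, each with at most $K$ ideals. The rectangles for $j$ therefore have weight at most
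\[
2R/K+K\,N(K)\le2R^{6/7}+K^{5/2}R^{1/2}=3R^{6/7}.
\]
The branching of Lemma~\ref{lem:states} lists $\cI(Q)$ in polynomial time per ideal, which gives the time bound.

Otherwise $K=R^{1/2}$. Every $C\in\cC_j$ is an ideal of $(j,n]$ with $i(C)\le K$, so $|\cC_j|\le\Lambda(w)\sqrt R$. To list $\cC_j$, start from $\mathcal Q_j$ and repeatedly delete maximal elements. A trie of the sets already seen ensures that each is expanded once.

Fix a partition of $P$ into $w$ chains. Both $C$ and $Q_j(A)$ meet a chain $D$ in an initial segment of $D\cap(j,n]$. Hence $C\subseteq Q_j(A)$ if and only if $|C\cap D|\le|Q_j(A)\cap D|$ for every chain $D$. This is dominance in dimension $w$. Each list consists of ideals of a subposet, so together they have at most $2R\le2^\ell$ items. Lemma~\ref{lem:dom} gives weight at most
\[
\Lambda(w)\big(2\sqrt R+\Lambda(w)\sqrt R\big)\le3\Lambda(w)^2\sqrt R
\]
for each $j$, in the same time up to a polynomial factor.
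\end{proof}

\subsection{The Width Condition is Tight}

Every family of rectangles covering $\cI(P)$ has weight at least $\sum2\sqrt{|\cA||\cC|}\ge2\sqrt R$. So the exponent in Theorem~\ref{thm:main} is optimal when $w=o(\log R)$. Beyond that range the exponent $1/2$ can fail, even if rectangles may overlap and each may use its own arbitrary set $U$.

\begin{theorem}\label{thm:lower}
For every $\delta>0$ there are $\varepsilon>0$ and arbitrarily large posets with $w\le\delta\log R$ for which every cover of $\cI(P)$ by rectangles has weight at least $R^{1/2+\varepsilon}$.
\end{theorem}
\begin{proof}
For an absolute constant $\eta>0$, there are arbitrarily large cubic bipartite graphs in which every set $W$ of at most half the vertices has at least $\eta|W|$ edges leaving it. The Ramanujan graphs of \cite{mss} are examples. Take such a graph, with sides $V_0,V_1$ and $\nu$ vertices. Order it by $u\prec v$ for each edge $uv$ with $u\in V_0$ and $v\in V_1$. Choose an integer $h\ge1$ with $\log(h+1)\ge2/\delta$, and let $P$ be the product of this order with the chain $[h]$.

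The ideals of $P$ are the assignments of values $x_v\in\{0,\dots,h\}$ to the vertices such that $x_u\ge x_v$ whenever $u\prec v$. Thus $(h+1)^{\nu/2}\le R\le(h+1)^\nu$, and $w\le\nu\le\delta\log R$.

Fix a rectangle $(U,\cA,\cC)$, and let $\mu=\min\{|\cA|,|\cC|\}$. The number of ideals it contains is at most $\mu$ times its weight. It therefore suffices to prove $\mu\le R^{1/2-\varepsilon}$.

Call an element \emph{free} if it belongs to some but not all ideals of the rectangle. A free element of $U$ and a free element outside $U$ are incomparable, since otherwise we could choose the upper one without the lower one. So the free elements of each chain $\{v\}\times[h]$ lie on one side. Let $W$ be the set of vertices whose chain has a free element in $U$. The values on $W$ depend only on $A\in\cA$ and determine it. The other values depend only on $C\in\cC$ and determine it. If $W$ or its complement has at most $\nu/8$ vertices, then $\mu\le(h+1)^{\nu/8}\le R^{1/4}$.

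Otherwise at least $\eta\nu/8$ edges leave $W$. Call the value $0$ \emph{extreme} on $V_0$, and the value $h$ extreme on $V_1$. The two ends of an edge cannot both be extreme. The ends of an edge leaving $W$ vary independently in the rectangle, so one of them is never extreme there. Hence some set $F$ of at least $\eta\nu/24$ vertices is never extreme in the rectangle.

Now take any vertex set $F'$ and any $v\notin F'$. Among the ideals of $P$ with no extreme value on $F'$, at least a $(h+1)^{-4}$ fraction are extreme at $v$. To see this, give $v$ its extreme value and give its three neighbors that same value. The result is an ideal, and the neighbors are not extreme. At most $(h+1)^4$ ideals have the same result. Adding the vertices of $F$ one at a time gives
\[
\mu^2\le|\cA||\cC|\le R\big(1-(h+1)^{-4}\big)^{\eta\nu/24}.
\]
Since $R\le(h+1)^\nu$, the right side is at most $R^{1-2\varepsilon}$ for some $\varepsilon\in(0,1/4]$ depending only on $h$.
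\end{proof}

\section{Applications of the Partition}\label{sec:apps}

In this section the input is a slice with efficient advancement, or directly a poset $P$.

\subsection{Linear Constraints}

Call a function on the slice \emph{linear} if it has the form $g(S)=a+\sum_{v\in S}a_v$ with integer coefficients. Vertex weights and balance conditions are of this kind.

When capacities are positive, so is the total cost of the cut-set under any integer edge costs. Fix a max-flow. An edge with zero flow is unsaturated, so it is never in the cut-set of a min-cut. An edge $(u,v)$ with positive flow never enters the source side of a min-cut. The indicator that it is cut is therefore $[u\in S]-[v\in S]$.

\begin{theorem}\label{thm:budget}
Let $g_0,\dots,g_d$ be linear functions and $b_1,\dots,b_d$ integers, all given in binary, with $d\ge1$. In time $O^*(\Lambda(d)M)$ one can count the cuts of the slice satisfying $g_r(S)\le b_r$ for all $r\in[d]$, and find one minimizing $g_0$ if any exists. For fixed $d$ the time is $O^*(M)$.
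\end{theorem}
\begin{proof}
After removing constant terms and adjusting the $b_r$, each $g_r$ is a sum of weights over the elements of an ideal. Apply Theorem~\ref{thm:main}. In a rectangle, $A\cup C$ is feasible if and only if $g_r(C)\le b_r-g_r(A)$ for all $r\in[d]$. Lemma~\ref{lem:dom} partitions these pairs into products $\cA'\times\cC'$, increasing the weight by a factor of at most $\Lambda(d)$. Each product contributes $|\cA'||\cC'|$ to the count. Its best member is found by minimizing $g_0$ on the two lists separately.
\end{proof}

A smaller exponent at bounded width would have consequences for $k$-SUM. Take $k$ internally disjoint $(s,t)$-paths, each with $q\ge2$ unit capacity edges. Then $R=q^k$ and $w=k$, and asking for a min-cut of total edge cost zero is $k$-SUM on lists of length $q$. Time $f(w)\cdot O^*(R^{1/2-\varepsilon})$ would thus solve $k$-SUM in time $O^*(q^{(1/2-\varepsilon)k})$ for every fixed $k$, with a hidden polynomial whose degree does not depend on $k$. We know of no such algorithm.

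\subsection{General Predicates}

\begin{theorem}\label{thm:transfer}
Let $0<\gamma\le1$. Suppose that, for any rectangle with lists of length at most $T$, one can decide in time $O^*(T^{2-\gamma})$ whether it contains a cut satisfying $B$. Then one can decide whether the slice contains such a cut in time $O^*(M^\gamma R^{1-\gamma})$.
\end{theorem}
\begin{proof}
Take a rectangle of the partition, with lists of lengths $a\le c$. Split the longer list into at most $2c/a$ blocks of length at most $a$. Testing all blocks costs $O^*(c\,a^{1-\gamma})$. By H\"older's inequality, the sum over all rectangles satisfies
\[
\sum c\,a^{1-\gamma}\le\Big(\sum c\Big)^{\gamma}\Big(\sum ac\Big)^{1-\gamma}\le(3nM)^\gamma R^{1-\gamma}.\qedhere
\]
\end{proof}

For example, fix a constant $c\ge2$. Let $B$ be a CNF formula in the indicators $[v\in S]$ with at most $c\log R$ clauses, of any length. Substitute the constant indicators, and label each list item by the $0/1$ vector of the clauses it does not satisfy. Then $A\cup C$ satisfies $B$ exactly when the two labels are orthogonal.

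For constant $c'\ge2$, Chan and Williams \cite{cw} count orthogonal pairs among $T$ such vectors of dimension $c'\log T$ in deterministic time $T^{2-1/O(\log c')}$. Apply the proof above, with $c'=14c$, to the rectangles whose shorter list has length at least $R^{1/14}$. The remaining rectangles contain $O^*(R^{13/14})$ cuts, which we test directly. So $B$ is detected in time $O^*(R^{1-1/O(\log c)})$.

\subsection{Quadratic Objectives}

A \emph{quadratic} function has the form $g(S)=\sum_{u,v\in S}a_{uv}$. Examples are the number of satisfied two-literal clauses, and the value of the cut in a second graph with signed weights. These need three lists.

We use the following result of Williams \cite{williams}, with matrix multiplication exponent below $2.38$ \cite{cwino}. In a tripartite graph with parts of size at most $T$ and integer edge weights of absolute value at most $W$, a maximum weight triangle can be found in time $T^{2.38}W^{O(1)}$.

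\begin{lemma}\label{lem:three}
In time $O^*(\Lambda(w)R^{2/3})$ one can compute, for all $1\le j\le j'\le n$, three lists of ideals of $[j]$, $(j,j']$ and $(j',n]$, respectively, with the following properties. Each list has length at most $2\Lambda(w)R^{1/3}$. Every ideal of $P$ is, for some $j$ and $j'$, the union of one member of each list.
\end{lemma}
\begin{proof}
Let $K_1=R^{2/3}$ and $K_2=R^{1/3}$. Compute the states in time $O^*(\Lambda(w)\sqrt R)$. The first list consists of the $K_1$-critical $j$-prefixes. The third consists of the ideals of the level-$j'$ states $Q$ with $i(Q)\le K_2$. These lists have lengths at most $2R^{1/3}$ and $N(K_2)\le\Lambda(w)R^{1/3}$, and are generated as in Theorem~\ref{thm:main}.

If $j=j'$, the second list is $\{\varnothing\}$. Otherwise call $A'\subseteq(j,j'-1]$ \emph{popular} if some level-$j$ state $Q$ with $i(Q)\le K_1$ has more than $K_2$ ideals $C$ with $C\cap(j,j'-1]=A'$. All such $C$ are ideals of $(j,n]$ with $i(C)\le K_1$, and each $C$ determines $A'$. So at most $N(K_1)/K_2\le\Lambda(w)R^{1/3}$ sets are popular. The second list consists of the ideals of $(j,j']$ that are popular after removing $j'$.

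To find the popular sets, branch from each such $Q$ and stop when at most $K_2$ completions remain. This costs $O^*(1+i(Q)/K_2)$. By \eqref{eq:mass}, the total is $O^*(\Lambda(w)\sqrt R+R^{2/3})$.

Finally, given an ideal $X$, let $j\le j'$ be its critical indices for $K_1$ and $K_2$. Its first and last pieces are in their lists by definition. If $j<j'$, then $X\cap[j'-1]$ has more than $K_2$ completions. Hence $X\cap(j,j'-1]$ is popular, as witnessed by $Q=Q_j(X\cap[j])$.
\end{proof}

\begin{theorem}\label{thm:quad}
A quadratic function with integer coefficients given in unary can be maximized over the slice in time
\[
O^*\Big(\min\big\{R^{0.984},\ (\Lambda(w)R^{1/3})^{2.38}\big\}\Big).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:states} finds $R$ within both bounds, so we may choose the better of the following two methods.

For the second bound, form a tripartite graph on each triple of lists from Lemma~\ref{lem:three}. Join two items if their union is an ideal of the subposet formed by their two segments. Each order relation involves at most two segments, so the triangles are exactly the triples whose union is an ideal of $P$. Each term of $g$ also involves at most two segments, and can be charged to the edges between one fixed pair of lists. A maximum weight triangle over all $j,j'$ is then optimal.

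For the first bound, use the rectangles $([j],\cA_{j,Q},\cI(Q))$ of Algorithm~\ref{alg:split}, now with $K=R^{7/37}$. Apply Theorem~\ref{thm:main} again to each nonempty $Q$. This partitions $\cI(Q)$ with weight at most $3nK^{6/7}$, a bound that is trivial for empty $Q$. We obtain a partition of $\cI(P)$ into products of three lists, of lengths $a,c,c'$, where $a=|\cA_{j,Q}|$. Summing over these products gives $\sum acc'=R$ and
\begin{align*}
\sum(cc'+ac+ac')&\le nK\,N(K)+\frac{2nR}{K}\cdot3nK^{6/7}\\
&=O^*(R^{36/37}).
\end{align*}
The construction takes time $O^*(R^{36/37})$ as well.

Let $\mu=\min\{a,c,c'\}$ and $\gamma=0.62$. Split the three lists into blocks of length at most $\mu$, and find the best triangle in each of the at most $8acc'/\mu^3$ triples of blocks. This costs $O^*(acc'\mu^{-\gamma})$. Since $acc'/\mu\le cc'+ac+ac'$, H\"older's inequality gives
\[
\sum acc'\mu^{-\gamma}\le R^{1-\gamma}\Big(\sum\frac{acc'}{\mu}\Big)^{\gamma}=O^*(R^{1-\gamma/37}).
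\]
Finally, $1-\gamma/37<0.984$.
\end{proof}

\subsection{Other Lattices}

Theorem~\ref{thm:budget} with $d=1$ solves precedence-constrained knapsack in time $O^*(R^{6/7})$, where $R$ is the number of precedence-closed sets.

The stable matchings of a marriage instance with strict preferences are the ideals of its rotation poset, which is computable in polynomial time \cite{gi}. Each rotation changes the men's and the women's total costs by fixed amounts, so both totals are linear. A binary search with $d=2$ minimizes their absolute difference, or their maximum. Thus sex-equal and balanced stable matchings, with arbitrary integer costs, can be found in time $O^*(R^{6/7})$, where $R$ is the number of stable matchings.

The consistent global states of a computation on $p$ processes are the ideals of its event poset, which has width at most $p$ \cite{gm}. Each event changes a sum of local integer variables by a fixed amount. Whether such a sum equals a given value in some consistent state can therefore be decided in time $O^*(\min\{R^{6/7},\Lambda(p)^2\sqrt R\})$, where $R$ is the number of consistent states.

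\section{Conclusion}

Every finite distributive lattice has enough product structure for meet-in-the-middle. For the constraints treated here, a slice of min-cuts can therefore be searched in time polynomially smaller than its size, up to factors polynomial in the input. At width $o(\log R)$ the decomposition reaches the optimal exponent $1/2$. For unrestricted width we have shown only that the best exponent for rectangle partitions lies in $(1/2,6/7]$. The lower bound concerns rectangles alone, so other methods might reach $R^{1/2+o(1)}$ for linear constraints on all lattices. Our algorithms store their lists, and reducing their space is also open.

\end{document}
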